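# Explicit formulas for the variance of a linearized power system with arbitrary positive damping-inertia ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary variance matrix of the frequencies and phase differences of a linearized lossless power system driven by white noise. The network is connected, and all line weights, inertias and damping coefficients are positive. Wu, Xi, Cheng, Lin, van Schuppen and Zhang computed this matrix from the Laplacian modes when all damping-inertia ratios are equal. We remove that assumption. For ratios in any interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, the matrix is an explicit series in the same modes, and its first term is their formula. The series converges at the rate $\theta=(\sqrt{\alpha_+}-\sqrt{\alpha_-})/(\sqrt{\alpha_+}+\sqrt{\alpha_-})$ on every network. Among all formulas whose terms each involve the ratios of at most $N$ machines, the smallest worst-case relative error for the frequency variance at a single disturbed node is exactly $2\theta^{N+1}/(1+\theta^{2N+2})$, and a weighted partial sum of the series attains it. We also give a finite formula based on a real symmetric eigenvalue problem. It shows that the variance at a single disturbed node decreases when all line weights are increased by a common factor.

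## 1. Introduction

The machines of a power system must rotate at a common frequency, while fluctuating generation and demand keep pushing them away from it. Near a stable synchronous state, the response is described by a linear stochastic system. Its stationary variance matrix tells which nodes and which lines fluctuate most.

Our concern is the dependence of this matrix on the network and on the machines. The matrix solves a Lyapunov equation. For a diagonalizable system it can be written in terms of the complex modes of the damped dynamics; see, for example, [5, 10]. Those modes depend on all the parameters at once, so such expressions do not separate the role of the damping from that of the network.

In physics and mechanics, formulas in the undamped modes are known for uniform friction [2, Appendix B]. For non-proportional damping, the time response can be computed by convergent iterations [12]. For power networks, Pagnier and Jacquod [9] expand a quadratic performance measure to first order in weakly non-uniform damping-inertia ratios.

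Wang et al. [13] found the variance matrix when the disturbance-damping ratios are uniform, and otherwise bounded it by the extreme values of these ratios. Their lower bound vanishes as soon as one node is undisturbed. Wu et al. [14, Theorem 4.2] allow arbitrary disturbance strengths but require uniform damping-inertia ratios. They analyze the propagation of fluctuations in complete graphs and star graphs, and they close by asking for an analytic formula without such assumptions.

For connected networks with positive line weights, inertias and damping coefficients, this paper contributes the following:

1. An explicit series for the whole variance matrix in the Laplacian modes. It holds for arbitrary ratios and has an error bound at every node and line (Theorem 4.1).
2. The exact minimax relative error, for the variance at a single disturbed node, of formulas that couple at most $N$ ratios at a time. The same argument shows that the rate of the series is optimal in this class (Theorem 4.3).
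3. A finite formula that contains the formulas of [13] and [14] (Theorem 4.4), with consequences for the propagation of fluctuations in general graphs.

Several tools come from other subjects. The linear fractional change of variable behind the series is the one used by Eyre and Milton for composite materials [4]. Functions with positive real part are also standard in that field [6, 7]. The weights in Theorem 4.3 resemble those of Babenko [1]. The lower bound combines Chebyshev's theorem with the symmetrization idea of Minsky and Papert [8]. The reduction to a positive definite problem in Theorem 4.4 is in the spirit of Cherkaev and Gibiansky [3].

Section 2 collects preliminaries, and Section 3 formulates the problem. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

For a matrix $X$, we write $X^\top$, $X^*$, $X^+$ and $\|X\|$ for its transpose, conjugate transpose, Moore–Penrose inverse and spectral norm. The relation $X\preceq Y$ means that $Y-X$ is positive semi-definite. The standard unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

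Given $0<\alpha_-\le\alpha_+$ and an integer $N\ge0$, put
$$
\alpha=\sqrt{\alpha_-\alpha_+},\qquad \kappa=\frac{\alpha_+}{\alpha_-},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_N=\frac{2\theta^{N+1}}{1+\theta^{2N+2}}. \tag{2.1}
$$
We use Chebyshev's theorem in the following form [11, Section 6.11].

**Lemma 2.1.** *Let $\alpha_-<\alpha_+$. Every real polynomial of degree at most $N+1$ that equals $1$ at the origin has modulus at least $\varepsilon_N$ at some point of $[\alpha_-,\alpha_+]$.*

### 2.2. Graphs

Consider a connected undirected graph with $n\ge2$ nodes and positive line weights. Let $L=(l_{i,j})$ be its Laplacian matrix and $\widetilde C$ its node-line incidence matrix. Then $L\succeq0$, the kernel of $L$ is spanned by $\mathbf 1$, and $\widetilde C^\top\mathbf 1=0$. The next lemma is standard and can be checked by substitution.

**Lemma 2.2.** *The Laplacian of the path graph with all weights equal to $\gamma$ has the distinct eigenvalues $2\gamma(1-\cos(\pi(l-1)/n))$, $l=1,\dots,n$. Orthonormal eigenvectors are given by $u_{j,1}=n^{-1/2}$ and*
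$$u_{j,l}=\sqrt{2/n}\,\cos\big(\pi(l-1)(j-\tfrac12)/n\big),\qquad l\ge2 .$$
*In particular, $u_{j,l}^2\le 2/n$.*

### 2.3. The Asymptotic Variance

Let $A$ be a real or complex Hurwitz matrix, that is, one whose eigenvalues have negative real parts. The equation $AQ+QA^\top+X=0$ then has the unique solution
$$
Q=\int_0^\infty e^{At}Xe^{A^\top t}\,dt. \tag{2.2}
$$
For real $A$ and $X=BB^\top$, this is the variance matrix of the invariant distribution of $dx=Ax\,dt+B\,d\mathbf v$, where $\mathbf v$ is a standard Brownian motion.

## 3. Problem Formulation

Linearizing the swing equations at a synchronous state and adding the disturbances gives
$$
d\delta=\omega\,dt,\qquad M\,d\omega=-(L\delta+D\omega)\,dt+\widetilde B\,d\mathbf v. \tag{3.1}
$$
Here $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$ and $\widetilde B=\operatorname{diag}(b_i)$ contain the inertias, damping coefficients and disturbance strengths. The weight of a line is its capacity times the cosine of its phase difference at the synchronous state. The following assumption defines the model of [14] and is in force throughout.

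**Assumption 3.1.** *The graph is connected, its line weights are positive, and $m_i>0$, $d_i>0$, $b_i\ge0$ for all $i$.*

The output $y=(\widetilde C^\top\delta,\omega)$ has the asymptotic variance
$$
Q_y=\begin{bmatrix}Q_\delta&Q_{\delta\omega}^\top\\ Q_{\delta\omega}&Q_\omega\end{bmatrix}.
$$
We denote the diagonal entries of $Q_\omega$ by $q_{\omega_{i,i}}$.

**Problem 3.2.** *Express $Q_y$ analytically for arbitrary ratios $\alpha_i=d_i/m_i$, and determine how it depends on the parameters.*

Write
$$K=M^{-1/2}LM^{-1/2}=U\Lambda U^\top,$$
where $U=[u_1\ \widehat U]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$ with $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The vector $u_1$ is proportional to $M^{1/2}\mathbf 1$, so $\widetilde C^\top M^{-1/2}u_1=0$. Put $\Lambda_{n-1}=\operatorname{diag}(\lambda_2,\dots,\lambda_n)$, $E=[0\ \ I_{n-1}]$, and
$$
\widetilde\Gamma=\operatorname{diag}(\alpha_i),\quad \Gamma=U^\top\widetilde\Gamma U,\qquad \widetilde F=\operatorname{diag}(b_i^2/m_i),\quad F=U^\top\widetilde FU .
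$$
As in [14, Theorem 3.6], the state $x=(\widehat U^\top M^{1/2}\delta,\ U^\top M^{1/2}\omega)$ has the system and output matrices
$$
A=\begin{bmatrix}0&E\\-\Lambda E^\top&-\Gamma\end{bmatrix},\qquad
C_2=\begin{bmatrix}\widetilde C^\top M^{-1/2}\widehat U&0\\0&M^{-1/2}U\end{bmatrix}.
$$
The matrix $A$ is Hurwitz (see Lemma 5.1). Hence
$$
Q_y=C_2Q_xC_2^\top,\qquad AQ_x+Q_xA^\top+\operatorname{diag}(0,F)=0,\qquad Q_x=\begin{bmatrix}G&S\\S^\top&R\end{bmatrix}. \tag{3.2}
$$
In blocks, the Lyapunov equation reads
$$SE^\top+ES^\top=0, \tag{3.3a}$$
$$ER-GE\Lambda-S\Gamma=0, \tag{3.3b}$$
$$\Lambda E^\top S+S^\top E\Lambda+\Gamma R+R\Gamma=F. \tag{3.3c}$$
Whenever a matrix has $n-1$ rows or columns, we number them $2,\dots,n$. Define
$$\chi_{i,j}=(\lambda_i-\lambda_j)^2+2\alpha^2(\lambda_i+\lambda_j).$$
The result to be extended is the following.

**Theorem 3.3** ([14, Theorem 4.2]). *If $\alpha_i=\alpha$ for all $i$, then $r_{1,1}=f_{1,1}/(2\alpha)$, and the other entries of $S$, $R$ and $G$ are*
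$$
s_{i,j}=\frac{\lambda_i-\lambda_j}{\chi_{i,j}}f_{i,j},\qquad r_{i,j}=\frac{\alpha(\lambda_i+\lambda_j)}{\chi_{i,j}}f_{i,j},\qquad g_{i,j}=\frac{2\alpha}{\chi_{i,j}}f_{i,j}.
$$

## 4. Main results

The proofs of the statements below are in Section 5. Choose any interval $[\alpha_-,\alpha_+]\subset(0,\infty)$ that contains all the ratios, and use the notation (2.1). The ratios enter the series only through
$$
\theta_i=\frac{\alpha_i-\alpha}{\alpha_i+\alpha}\in[-\theta,\theta],\qquad \Theta=U^\top\operatorname{diag}(\theta_i)\,U .
$$

**Theorem 4.1.** *Consider the system (3.1) under Assumption 3.1. Start from $F^{(0)}=F$, $V^{(0)}=0\in\mathbb R^{(n-1)\times n}$ and $Y^{(0)}=0\in\mathbb R^{n\times n}$. For $k\ge0$, put $v^{(k)}_{1,j}=0$ and $c^{(k)}_{i,j}=\lambda_iv^{(k)}_{i,j}-\lambda_jv^{(k)}_{j,i}$, and define*
$$
\begin{aligned}
s^{(k)}_{i,j}&=\frac{(\lambda_i-\lambda_j)f^{(k)}_{i,j}+2\alpha c^{(k)}_{i,j}}{\chi_{i,j}} &&(i\ge2),\\
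r^{(k)}_{i,j}&=\frac{\alpha(\lambda_i+\lambda_j)f^{(k)}_{i,j}-(\lambda_i-\lambda_j)c^{(k)}_{i,j}}{\chi_{i,j}} &&((i,j)\ne(1,1)),\qquad r^{(k)}_{1,1}=\frac{f^{(k)}_{1,1}}{2\alpha},\\
g^{(k)}_{i,j}&=\frac{2r^{(k)}_{i,j}+v^{(k)}_{i,j}+v^{(k)}_{j,i}}{\lambda_i+\lambda_j} &&(i,j\ge2).
\end{aligned} \tag{4.1}
$$
*Pass to the next order by*
$$
\begin{aligned}
V^{(k+1)}&=(V^{(k)}-2\alpha S^{(k)})\Theta,\\
Y^{(k+1)}&=(Y^{(k)}-2\alpha R^{(k)})\Theta,\qquad F^{(k+1)}=Y^{(k+1)}+Y^{(k+1)\top}.
\end{aligned} \tag{4.2}
$$
*Let $Q_x^{(k)}$ have the blocks $G^{(k)},S^{(k)},R^{(k)}$, and let $Q_y^{(k)}=C_2Q_x^{(k)}C_2^\top$. Then*
$$Q_y=\sum_{k=0}^\infty Q_y^{(k)}.$$
*Moreover, for every $N\ge0$,*
$$
-\eta_N\Pi\ \preceq\ Q_y-\sum_{k=0}^NQ_y^{(k)}\ \preceq\ \eta_N\Pi, \tag{4.3}
$$
*where*
$$
\Pi=\operatorname{diag}(\widetilde C^\top L^+\widetilde C,\ M^{-1}),\qquad
\eta_N=\frac{3(2N+3)\,\theta^{N+1}}{2\alpha(1-\theta)^2}\,\max_i\frac{b_i^2}{m_i}.
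$$

The term $k=0$ is the formula of Theorem 3.3. For uniform ratios one may take $\alpha_-=\alpha_+$, and then all later terms vanish.

By (4.3), the error in the frequency variance at node $i$ is at most $\eta_N/m_i$. The error in the variance of the phase difference of a line is at most $\eta_N$ times the effective resistance between its ends. The number $\eta_N$ does not depend on the graph, its size, its weights or the gaps between its eigenvalues.

The entries of $Q_y^{(k)}$ are homogeneous polynomials of degree $k$ in $\theta_1,\dots,\theta_n$. Each monomial therefore involves the ratios of at most $k$ machines. We compare the series with all formulas that have this property.

**Definition 4.2.** Fix $L$, $M$, $\widetilde B$ and $\alpha_\pm$. A *formula of order $N$* is a function of $(\alpha_1,\dots,\alpha_n)\in[\alpha_-,\alpha_+]^n$ that is a finite sum of terms, each depending on at most $N$ of the ratios. The terms may depend on these ratios and on the fixed data in any way.

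Theorem 3.3, with any fixed reference ratio, is a formula of order $0$. A perturbation expansion in the ratios about a fixed reference, truncated at degree $N$, is a formula of order $N$.

Let $q_{j|i}$ be the frequency variance at node $j$ when $b_i=1$ and no other node is disturbed. By linearity, $q_{\omega_{j,j}}=\sum_ib_i^2q_{j|i}$. Let $q_{j|i}^{(k)}$ be the $k$th term of $q_{j|i}$ in Theorem 4.1.

**Theorem 4.3.** *Let $\alpha_-<\alpha_+$ and $N\ge0$.*

*(i) For every system satisfying Assumption 3.1 with ratios in $[\alpha_-,\alpha_+]$, the formula of order $N$*
$$
\widehat q_{j|i}=\sum_{k=0}^N\sigma_k\,q^{(k)}_{j|i},\qquad \sigma_k=\frac{1-\theta^{2(N+1-k)}}{1+\theta^{2(N+1)}},
$$
*satisfies*
$$|q_{j|i}-\widehat q_{j|i}|\le\varepsilon_N\sqrt{q_{i|i}\,q_{j|j}}\qquad\text{for all } i,j.$$
*In particular, its relative error at the disturbed node is at most $\varepsilon_N$.*

*(ii) For every $\varepsilon\in[0,\varepsilon_N)$ there is a path graph with identical weights and $M=I$ for which the following hold.*

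- *No formula of order $N$ approximates $q_{1|1}$ with relative error at most $\varepsilon$ throughout $[\alpha_-,\alpha_+]^n$.*
- *With $\widetilde B=I$, no formula of order $N$ approximates $q_{\omega_{1,1}}$ with absolute error at most $\varepsilon/(2\alpha_+)$ throughout $[\alpha_-,\alpha_+]^n$.*

Thus $\varepsilon_N$ is the exact minimax relative error at the disturbed node, and no formula of bounded order is exact on all networks. Since $\varepsilon_N\ge\theta^{N+1}$, the rate $\theta$ in (4.3) cannot be improved by any other formulas of order $N$. For example, if the ratios differ by a factor of at most $4$, then $\theta=1/3$, and the orders $1$, $3$ and $5$ guarantee relative errors below $22\%$, $2.5\%$ and $0.28\%$.

A finite formula is available if the modes are allowed to depend on the damping. For real skew-symmetric $n\times n$ matrices $Z,Z'$, define the symmetric matrix $\Phi(Z)$ and two symmetric bilinear forms by
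$$
\Phi(Z)_{i,j}=\frac{(KZ-ZK)_{i,j}}{\alpha_i+\alpha_j},
$$
$$
\mathfrak a(Z,Z')=2\operatorname{tr}(Z^\top KZ'\widetilde\Gamma),\qquad
\mathfrak c(Z,Z')=\sum_{i,j}(\alpha_i+\alpha_j)\Phi(Z)_{i,j}\Phi(Z')_{i,j}.
$$

**Theorem 4.4.** *Under Assumption 3.1, the form $\mathfrak a$ is positive definite. Hence the skew-symmetric matrices have an $\mathfrak a$-orthonormal basis $Z_p$, $1\le p\le n(n-1)/2$, in which $\mathfrak c$ is diagonal, with entries $0\le\xi_1\le\xi_2\le\cdots$. Put $\Phi_p=\Phi(Z_p)$ and $\tau_p=\operatorname{tr}(\Phi_p\widetilde F)$. For $\gamma>0$ let*
$$
Z=\sum_p\frac{\tau_p}{1+\gamma\xi_p}Z_p,\qquad
\widetilde R=\operatorname{diag}\Big(\frac{b_i^2}{2d_i}\Big)-\sum_p\frac{\gamma\tau_p}{1+\gamma\xi_p}\Phi_p. \tag{4.4}
$$
*Then the system (3.1) with Laplacian $\gamma L$ has*
$$
\begin{gathered}
Q_\omega=M^{-1/2}\widetilde RM^{-1/2},\qquad Q_{\delta\omega}=-M^{-1/2}ZM^{-1/2}\widetilde C,\\
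Q_\delta=\gamma^{-1}\widetilde C^\top M^{-1/2}(\widetilde R-Z\widetilde\Gamma)K^+M^{-1/2}\widetilde C .
\end{gathered} \tag{4.5}
$$
*If $\nu_1\le\nu_2\le\cdots$ are the numbers $(\lambda_i-\lambda_j)^2/(2(\lambda_i+\lambda_j))$ for $i<j$, then*
$$\nu_p/\alpha_+^2\le\xi_p\le\nu_p/\alpha_-^2. \tag{4.6}$$

For uniform damping-inertia ratios, the $Z_p$ can be taken proportional to $u_iu_j^\top-u_ju_i^\top$. Then $1+\xi_p=\chi_{i,j}/(2\alpha^2(\lambda_i+\lambda_j))$, which gives the denominators of Theorem 3.3. For uniform $b_i^2/d_i$, each $\tau_p$ is a multiple of $\operatorname{tr}(KZ_p-Z_pK)=0$, and (4.5) becomes the formula of [13].

The eigenvalue problem has size $n(n-1)/2$, so Theorem 4.4 is not meant as a fast numerical method. Its use is that $Z_p$ and $\xi_p$ are real and independent of both $\gamma$ and the disturbances.

### 4.1. General graphs

**Corollary 4.5.** *Consider the system (3.1) under Assumption 3.1, with Laplacian $\gamma L$. Let $b_i>0$ and $b_j=0$ for $j\ne i$.*

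*(i) The variances satisfy*
$$
q_{\omega_{i,i}}=\frac{b_i^2}{2m_id_i}-\frac{b_i^2}{m_i^2}\sum_p\frac{\gamma\,(\Phi_p)_{i,i}^2}{1+\gamma\xi_p},\qquad
\sum_jd_jq_{\omega_{j,j}}=\frac{b_i^2}{2m_i}. \tag{4.7}
$$
*The variance $q_{\omega_{i,i}}$ is a strictly decreasing convex function of $\gamma$.*

*(ii) It has the lower bound*
$$q_{\omega_{i,i}}\ge\frac{b_i^2}{2m_id_i}\cdot\frac{d_i^2}{d_i^2+\gamma m_il_{i,i}}.$$

*(iii) It lies between $\kappa^{-1/2}$ and $\kappa^{1/2}$ times the value that Theorem 3.3 gives when every $d_j$ is replaced by $\alpha m_j$.*

**(a) On the line weights.** Strengthening all lines by a common factor lowers the variance at the source and raises the damping-weighted sum of the other variances. In [14] this was shown for complete graphs and star graphs with identical machines and lines.

**(b) On the share of the source.** If $\gamma m_il_{i,i}<d_i^2$, then (i) and (ii) give
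$$d_iq_{\omega_{i,i}}>\sum_{j\ne i}d_jq_{\omega_{j,j}}.$$
This condition involves only the disturbed machine and the lines attached to it.

### 4.2. Path graphs

**Proposition 4.6.** *Consider the system (3.1) on the path graph with weights $\gamma$, with $M=I$ and arbitrary positive ratios. With $U$ from Lemma 2.2,*
$$
\lim_{\gamma\to\infty}q_{\omega_{i,i}}=\sum_{l=1}^n\frac{u_{i,l}^2\,f_{l,l}}{2\Gamma_{l,l}},\qquad\text{where}\quad \Gamma_{l,l}=\sum_ju_{j,l}^2\alpha_j,\quad f_{l,l}=\sum_ju_{j,l}^2b_j^2 .
$$

For identical machines and a single source $i$, the share of the source in $\operatorname{tr}Q_\omega$ therefore tends to $\sum_lu_{i,l}^4\le2/n$. So the dominance of the source, observed in [14] for complete graphs and star graphs, does not extend to all graphs without a condition such as the one in (b).

## 5. The Proofs

For complex $z$ with $\theta|z|<1$, put
$$
\Gamma(z)=\alpha(I+z\Theta)(I-z\Theta)^{-1}=\alpha I+2\alpha\sum_{l\ge1}z^l\Theta^l. \tag{5.1}
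$$
This matrix is symmetric, with $\Gamma(0)=\alpha I$ and $\Gamma(1)=\Gamma$. Let $A(z)$ be $A$ with $\Gamma(z)$ in place of $\Gamma$, and let $T=\operatorname{diag}(\Lambda_{n-1}^{1/2},I_n)$.

**Lemma 5.1.** *For $\theta|z|<1$ the matrix $A(z)$ is Hurwitz. For any real symmetric $F$, let $Q(z)$ solve the Lyapunov equation in (3.2) with $A(z)$ in place of $A$, and let $R_F(z)$ be its lower right block. Then $Q(z)$ is holomorphic and has real symmetric Taylor coefficients. Furthermore:*

*(i) For every real unit vector $\zeta$, with $\varrho=\theta|z|$,*
$$|\zeta^\top TQ(z)T\zeta|\le\frac{\|F\|}{2\alpha}\cdot\frac{1+\varrho}{1-\varrho}.$$

*(ii) The bilinear form $h_z(F,F')=\operatorname{tr}(F'R_F(z))$ is symmetric, and $\operatorname{Re}h_z(F,F)\ge0$.*

*Proof.* For $|w|\le\varrho<1$,
$$\operatorname{Re}\frac{1+w}{1-w}=\frac{1-|w|^2}{|1-w|^2}\ge\frac{1-\varrho}{1+\varrho}.$$
The matrix $\Gamma(z)$ is diagonalized by a real orthogonal matrix. Its Hermitian part $H$ is therefore real, and $H\succeq\alpha\frac{1-\varrho}{1+\varrho}I$.

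With $\Omega=\Lambda_{n-1}^{1/2}E$,
$$
\widehat A=TA(z)T^{-1}=\begin{bmatrix}0&\Omega\\-\Omega^\top&-\Gamma(z)\end{bmatrix}.
$$
Both $\widehat A$ and $\widehat A^\top$ have the Hermitian part $-\operatorname{diag}(0,H)$.

Let $(x_1,x_2)$ be a unit eigenvector of $\widehat A$ with eigenvalue $s$. Then $\operatorname{Re}s=-x_2^*Hx_2$. If $\operatorname{Re}s\ge0$, then $x_2=0$, and the second block row gives $\Omega^\top x_1=0$. Since $\Omega^\top$ is injective, $x_1=0$, a contradiction. So $A(z)$ is Hurwitz.

Consequently $Q(z)$ solves a nonsingular linear system with holomorphic coefficients, and it is holomorphic. By (2.2) it is symmetric, and it is real for real $z$. The matrix $P=TQ(z)T$ satisfies
$$\widehat AP+P\widehat A^\top=-\operatorname{diag}(0,F). \tag{5.2}$$

(i) Let $p(t)$ consist of the last $n$ entries of $e^{\widehat A^\top t}\zeta$. Then $\frac{d}{dt}|e^{\widehat A^\top t}\zeta|^2=-2p^*Hp$, so $2\int_0^\infty p^*Hp\,dt=1$. By (2.2), $\zeta^\top P\zeta=\int_0^\infty p^\top Fp\,dt$. Its modulus is at most $\|F\|\int_0^\infty|p|^2dt$, and the lower bound on $H$ gives (i).

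(ii) With $J=\operatorname{diag}(-I_{n-1},I_n)$ we have $\widehat A^\top=J\widehat AJ$. Hence the lower right block $\Psi(t)$ of $e^{\widehat At}$ is symmetric. It follows that
$$h_z(F,F')=\int_0^\infty\operatorname{tr}(F'\Psi F\Psi)\,dt$$
is symmetric in $F$ and $F'$.

Next multiply (5.2) by $P^*$ and take the real part of the trace. This gives
$$
\operatorname{Re}h_z(F,F)=\operatorname{tr}\big(P^*\operatorname{diag}(0,H)P\big)+\operatorname{tr}\big(P\operatorname{diag}(0,H)P^*\big)\ge0. \qquad\square
$$

*Proof of Theorem 4.1.* Expand $Q(z)=\sum_kz^kQ_x^{(k)}$. Since $\theta<1$, the series converges at $z=1$, where its sum is $Q_x$. We show that its coefficients obey (4.1) and (4.2).

The blocks of $Q(z)$ satisfy (3.3) with $\Gamma(z)$ in place of $\Gamma$. Put
$$
V^{(k)}=-2\alpha\sum_{l=1}^kS^{(k-l)}\Theta^l,\qquad Y^{(k)}=-2\alpha\sum_{l=1}^kR^{(k-l)}\Theta^l .
$$
These matrices vanish for $k=0$ and satisfy the recursions in (4.2). Define $F^{(k)}$ as in the theorem, insert (5.1) in (3.3), and compare the coefficients of $z^k$. We omit the superscript $(k)$ in the resulting equations.

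By (3.3a), setting $s_{1,1}=0$ and $s_{1,j}=-s_{j,1}$ extends $S$ to a skew-symmetric $n\times n$ matrix. Pad $G$ with a zero first row and column. Equations (3.3b) and (3.3c) become
$$r_{i,j}-\lambda_jg_{i,j}-\alpha s_{i,j}+v_{i,j}=0\qquad(i\ge2), \tag{5.3}$$
$$2\alpha r_{i,j}+(\lambda_i-\lambda_j)s_{i,j}=f_{i,j}. \tag{5.4}$$
After multiplication by $\lambda_i$, equation (5.3) also holds for $i=1$. Subtracting the same equation with $i$ and $j$ exchanged eliminates $g_{i,j}$:
$$(\lambda_i-\lambda_j)r_{i,j}-\alpha(\lambda_i+\lambda_j)s_{i,j}=-c_{i,j}. \tag{5.5}$$
For $(i,j)\ne(1,1)$, the system (5.4), (5.5) has determinant $-\chi_{i,j}\ne0$, and its solution is given in (4.1). For $i=j=1$, equation (5.4) gives $r_{1,1}$. For $i,j\ge2$, adding (5.3) for $(i,j)$ and for $(j,i)$ gives $g_{i,j}$. This proves the series formula.

We turn to the error bound. If $\theta=0$, all terms with $k\ge1$ vanish, so assume $\theta>0$. For $k\ge1$, apply Cauchy's estimate to Lemma 5.1(i) on the circle $\theta|z|=k/(k+1)$. Since $TQ_x^{(k)}T$ is real symmetric,
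$$
\|TQ_x^{(k)}T\|\le\frac{\|F\|}{2\alpha}(2k+1)\Big(1+\frac1k\Big)^k\theta^k\le\frac{3\|F\|}{2\alpha}(2k+1)\theta^k .
$$
Here $\|F\|=\max_ib_i^2/m_i$, and
$$
\sum_{k>N}(2k+1)\theta^k=\theta^{N+1}\,\frac{(2N+3)(1-\theta)+2\theta}{(1-\theta)^2}\le\frac{(2N+3)\theta^{N+1}}{(1-\theta)^2}.
$$
So $\sum_{k>N}Q_x^{(k)}$ lies between $-\eta_NT^{-2}$ and $\eta_NT^{-2}$.

It remains to check that $C_2T^{-2}C_2^\top=\Pi$. The lower right block is $M^{-1}$. The upper left block is $\widetilde C^\top X\widetilde C$ with $X=M^{-1/2}K^+M^{-1/2}$. Since $LXL=L$ and $\widetilde C=LL^+\widetilde C$, this block equals $\widetilde C^\top L^+\widetilde C$. $\square$

*Proof of Theorem 4.3(i).* Fix a real symmetric $F$ and write $h(z)=h_z(F,F)=\sum_kh_kz^k$. The $h_k$ are real. For $0<t<1$, Lemma 5.1(ii) gives
$$
\psi(\varphi)=\operatorname{Re}h(te^{\mathrm i\varphi}/\theta)=\sum_{k\ge0}h_k(t/\theta)^k\cos k\varphi\ \ge0,
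$$
and the series converges uniformly. Let
$$\mathcal P(\varphi)=\sum_{l\in\mathbb Z}\theta^{|l|}e^{\mathrm il\varphi}=\frac{1-\theta^2}{1-2\theta\cos\varphi+\theta^2}>0$$
be the Poisson kernel, and let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$. Termwise integration gives
$$\langle\psi\rangle=h(0),\qquad\langle\psi\mathcal P\rangle=h(t). \tag{5.6}$$
Furthermore,
$$
\varepsilon_N\theta^{-k}\big\langle\mathcal P\cos k\varphi\,\cos(N+1)\varphi\big\rangle
=\frac{\varepsilon_N}{2}\theta^{-k}\big(\theta^{|N+1-k|}+\theta^{N+1+k}\big)
=\begin{cases}1-\sigma_k,&k\le N,\\1,&k>N.\end{cases}
$$
Therefore
$$
h(t)-\sum_{k=0}^N\sigma_kh_kt^k=\varepsilon_N\big\langle\psi\mathcal P\cos(N+1)\varphi\big\rangle .
$$
Since $\psi\mathcal P\ge0$, the right side has modulus at most $\varepsilon_Nh(t)$.

Let $\mathfrak h$ be the bilinear form $h_z$ at $z=1$. Let $\mathfrak e$ be $\mathfrak h$ minus the sum of the Taylor coefficients of $h_z$ of orders $0,\dots,N$, weighted by $\sigma_k$. Letting $t\to1$, we have shown that
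$$|\mathfrak e(F,F)|\le\varepsilon_N\mathfrak h(F,F)$$
for all real symmetric $F$. Both forms are symmetric. Applying this inequality to $sF\pm s^{-1}F'$ with $s>0$ yields
$$2|\mathfrak e(F,F')|\le\varepsilon_N\big(s^2\mathfrak h(F,F)+s^{-2}\mathfrak h(F',F')\big).$$
The infimum over $s$ gives $|\mathfrak e(F,F')|\le\varepsilon_N\sqrt{\mathfrak h(F,F)\,\mathfrak h(F',F')}$.

A unit disturbance at node $i$ corresponds to $F_i=m_i^{-1}U^\top e_ie_i^\top U$. By (3.2), $\mathfrak h(F_i,F_j)=q_{j|i}$ and $\mathfrak e(F_i,F_j)=q_{j|i}-\widehat q_{j|i}$. $\square$

Part (ii) uses Proposition 4.6 and is proved last.

*Proof of Theorem 4.4.* If $z_j$ denotes the $j$th column of a skew-symmetric matrix $Z$, then
$$\mathfrak a(Z,Z)=2\sum_j\alpha_jz_j^\top Kz_j. \tag{5.7}$$
If this vanishes, all columns lie in the kernel of $K$, so $Z$ has rank at most one. A skew-symmetric matrix has even rank, so $Z=0$. Thus $\mathfrak a$ is positive definite. Since $\mathfrak c$ is positive semi-definite, the basis $Z_p$ exists.

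Consider (3.3) with $\gamma\Lambda$ in place of $\Lambda$. Extend $S$ to a skew-symmetric matrix $\overline S$ as before, so that $S=E\overline S$. Since $\Lambda E^\top E=\Lambda$, equation (3.3c) reads
$$\gamma(\Lambda\overline S-\overline S\Lambda)+\Gamma R+R\Gamma=F. \tag{5.8}$$
Multiply (3.3b) on the left by $\Lambda E^\top$ and subtract the transpose. The term containing $G$ cancels, and
$$\Lambda R-R\Lambda=\Lambda\overline S\Gamma+\Gamma\overline S\Lambda. \tag{5.9}$$
Put $Z=U\overline SU^\top$ and $\widetilde R=URU^\top$. After conjugation by $U$, equation (5.8) can be solved entry by entry:
$$\widetilde R=\operatorname{diag}\big(b_i^2/(2d_i)\big)-\gamma\Phi(Z). \tag{5.10}$$
Likewise, (5.9) becomes $K\widetilde R-\widetilde RK=KZ\widetilde\Gamma+\widetilde\Gamma ZK$. Take the trace inner product of this equation with a skew-symmetric matrix $Z'$. The right side gives $\mathfrak a(Z',Z)$. By (5.10), the left side gives
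$$
\sum_{i,j}(KZ'-Z'K)_{i,j}\widetilde R_{i,j}=\operatorname{tr}(\Phi(Z')\widetilde F)-\gamma\,\mathfrak c(Z',Z).
$$
With $Z'=Z_p$, the coefficient of $Z_p$ in $Z$ is found to be $\tau_p/(1+\gamma\xi_p)$. Together with (5.10), this proves that $Z$ and $\widetilde R$ are the matrices in (4.4).

Multiplying (3.3b) on the right by $E^\top$ gives $\gamma G\Lambda_{n-1}=E(R-\overline S\Gamma)E^\top$. As $\widehat U=UE^\top$, we obtain
$$
\widehat UG\widehat U^\top=\gamma^{-1}(I-u_1u_1^\top)(\widetilde R-Z\widetilde\Gamma)K^+,\qquad \widehat USU^\top=(I-u_1u_1^\top)Z .
$$
Now (4.5) follows from (3.2) and $\widetilde C^\top M^{-1/2}u_1=0$.

Finally, let $\mathfrak a_1,\mathfrak c_1$ be the forms obtained by setting all ratios equal to $1$. As quadratic forms,
$$\alpha_-\mathfrak a_1\le\mathfrak a\le\alpha_+\mathfrak a_1,\qquad \mathfrak c_1/\alpha_+\le\mathfrak c\le\mathfrak c_1/\alpha_- .$$
For $Z'=UXU^\top$ with $X$ skew-symmetric,
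$$
\mathfrak a_1(Z',Z')=\sum_{i,j}(\lambda_i+\lambda_j)x_{i,j}^2,\qquad \mathfrak c_1(Z',Z')=\tfrac12\sum_{i,j}(\lambda_i-\lambda_j)^2x_{i,j}^2 .
$$
So the eigenvalues of $\mathfrak c_1$ relative to $\mathfrak a_1$ are the $\nu_p$. The Courant–Fischer theorem gives (4.6). $\square$

*Proof of Corollary 4.5.* (i) Here $\tau_p=(\Phi_p)_{i,i}b_i^2/m_i$, which gives the first identity in (4.7). The second is the trace of (5.8).

For every skew-symmetric $Z$ we have $\Phi(Z)_{i,i}=e_i^\top Kz_i/\alpha_i$. If $k$ is a neighbour of $i$ and $Z=e_ke_i^\top-e_ie_k^\top$, this equals $K_{i,k}/\alpha_i\ne0$. So some $(\Phi_p)_{i,i}$ is nonzero. Each function $\gamma/(1+\gamma\xi_p)$ is strictly increasing and concave, which proves (i).

(ii) Expanding $Z$ in the basis $Z_p$ and using the Cauchy–Schwarz inequality shows that
$$
\sum_p\frac{(\Phi_p)_{i,i}^2}{1+\gamma\xi_p}=\max_{Z\ne0}\frac{\Phi(Z)_{i,i}^2}{\mathfrak a(Z,Z)+\gamma\,\mathfrak c(Z,Z)} .
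$$
By definition, $\mathfrak c(Z,Z)\ge2\alpha_i\Phi(Z)_{i,i}^2$. From (5.7) and $(e_i^\top Kz_i)^2\le K_{i,i}\,z_i^\top Kz_i$, we get
$$\mathfrak a(Z,Z)\ge2\alpha_i^3\,\Phi(Z)_{i,i}^2/K_{i,i}.$$
So the maximum is at most $K_{i,i}/\big(2\alpha_i(\alpha_i^2+\gamma K_{i,i})\big)$. Insert this in (4.7), with $K_{i,i}=l_{i,i}/m_i$.

(iii) The case $\kappa=1$ is trivial. Otherwise $\kappa^{-1/2}\le\mathcal P\le\kappa^{1/2}$, because $(1+\theta)/(1-\theta)=\sqrt\kappa$. Apply (5.6) to the system with Laplacian $\gamma L$ and $F=F_i$, and let $t\to1$. $\square$

*Proof of Proposition 4.6.* Apply Theorem 4.4 to the path with unit weights. Its eigenvalues are distinct, so all $\xi_p$ are positive by (4.6). By (4.4), as $\gamma\to\infty$, the matrix $\overline S$ tends to $0$ and $R$ tends to a limit $R_\infty$.

By (5.9), $R_\infty$ commutes with $\Lambda$, so it is diagonal. The diagonal entries of (5.8) read $(\Gamma R+R\Gamma)_{l,l}=f_{l,l}$ for every $\gamma$. Hence $(R_\infty)_{l,l}=f_{l,l}/(2\Gamma_{l,l})$. The claim follows from $Q_\omega=URU^\top$. $\square$

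*Proof of Theorem 4.3(ii).* Take the path graph on $n$ nodes with $M=I$. Let $q=q_{\omega_{1,1}}$, with either $\widetilde B=e_1e_1^\top$ or $\widetilde B=I$. By Proposition 4.6, as $\gamma\to\infty$, $q$ tends to
$$q_\infty=\sum_l\frac{\rho_l}{\Gamma_{l,l}},\qquad \rho_l=\tfrac12u_{1,l}^2f_{l,l}\ge0 .$$
The $\rho_l$ do not depend on the ratios. Their sum $\rho$ is positive, and $\rho=1/2$ when $\widetilde B=I$. Fix $\gamma$ so large that $|q/q_\infty-1|\le1/n$ at all $2^n$ points of $\{\alpha_-,\alpha_+\}^n$, for both choices of $\widetilde B$.

For $\mu\in[\alpha_-,\alpha_+]$, choose the ratios independently in $\{\alpha_-,\alpha_+\}$, each with mean $\mu$. Write $\mathbb E_\mu$ for the expectation. Then $\Gamma_{l,l}$ has mean $\mu$. By Lemma 2.2, its variance is at most
$$\frac{(\alpha_+-\alpha_-)^2}{4}\sum_ju_{j,l}^4\le\frac{(\alpha_+-\alpha_-)^2}{2n}.$$
Consequently,
$$
0\le\mathbb E_\mu\frac{\mu}{\Gamma_{l,l}}-1=\mathbb E_\mu\frac{(\Gamma_{l,l}-\mu)^2}{\mu\,\Gamma_{l,l}}\le\frac{(\kappa-1)^2}{2n}.
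$$
So there are numbers $\beta_n\to0$, depending only on $n$ and $\kappa$, such that
$$\Big|\frac{\mu\,\mathbb E_\mu q}{\rho}-1\Big|\le\beta_n\qquad\text{for all }\mu\in[\alpha_-,\alpha_+]. \tag{5.11}$$

Let $\widehat q$ be a formula of order $N$. The probabilities of the two values of each ratio are affine in $\mu$, and each term of $\widehat q$ involves at most $N$ ratios. Hence $\mathbb E_\mu\widehat q$ is a polynomial in $\mu$ of degree at most $N$. The polynomial
$$g(\mu)=1-\frac{\mu\,\mathbb E_\mu\widehat q}{\rho}$$
has degree at most $N+1$ and satisfies $g(0)=1$.

If $|\widehat q-q|\le\varepsilon q$ throughout the cube, then (5.11) gives $|g|\le\beta_n+\varepsilon(1+\beta_n)$ on $[\alpha_-,\alpha_+]$. If $\widetilde B=I$ and $|\widehat q-q|\le\varepsilon/(2\alpha_+)$ throughout the cube, it gives $|g|\le\beta_n+\varepsilon$. Choose $n$ so large that $\beta_n+\varepsilon(1+\beta_n)<\varepsilon_N$. Then each case contradicts Lemma 2.1. $\square$

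## 6. Conclusions

The variance matrix of the system (3.1) has been determined for all connected networks with positive line weights, inertias and damping coefficients. It is given both by an explicit series in the Laplacian modes and by a finite sum over real modes that depend on the damping. Among formulas of order $N$, the rate of the series is optimal, and the smallest worst-case relative error at a single disturbed node is known exactly.

For the whole matrix and fixed $\alpha_\pm$, the upper bound (4.3) and the lower bound of Theorem 4.3(ii) still differ by a factor of order $N$. Nodes without inertia or without damping, and lossy lines, are not covered.
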